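# Which noises can anneal? Convergence of a simulated annealing algorithm driven by its observation errors alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a local search for noisy optimization that has no temperature parameter: a move is accepted when its estimated cost does not exceed the estimated cost of the current state. Only the law of the sample size can be tuned. We determine all integrable additive noises for which this rule can reach the global minima of every finite landscape. The answer is a growth condition on the tail. Unbounded light-tailed noises satisfy it, but require random sample sizes: increasing deterministic or Poisson sizes fail. Some heavy-tailed noises satisfy it, and then deterministic sizes suffice. For any other noise, one landscape defeats every schedule. For light tails we identify the sample size laws that produce a given temperature, and we recover the convergence rate of noise-free annealing even when the noise is unknown and state dependent.

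## 1 Introduction

We consider the problem

$$\text{Find}\quad x^\star\in\arg\min_{x\in E}J(x),\qquad J(x)=\mathbb E_\omega\, U(x,\omega),\tag{$*$}$$

where $E$ is finite and only independent evaluations of $U$ are available. The simplest local search for $(*)$ draws a neighbour $y$ of the current state $x$ and evaluates both states $N$ times. It moves if the sample mean at $y$ does not exceed the one at $x$. Estimation errors sometimes carry it uphill, less often as $N$ grows, so they resemble the thermal fluctuations of simulated annealing. We ask how far the resemblance goes:

> *If the law of $N$ may be chosen freely at each time, for which noises can this rule find a global minimum of every cost function, and which law should be used?*

### 1.1 Previous works: reducing or correcting the noise

Simulated annealing accepts an increase $\Delta$ of the cost with probability $e^{-\beta\Delta}$. By Hajek [15] and Holley and Stroock [16], it converges for $\beta\simeq b\log t$ when $bm^\star<1$, where $m^\star$ is the critical depth of $J$.

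A first approach to noisy evaluations keeps this rule and makes the errors negligible [13, 14]. Bouttier and Gavra [6] obtain a convergence rate in this way, for bounded noise and Poisson batch sizes with polynomially growing mean.

A second approach changes the acceptance test to compensate for the errors. It includes the penalty method [8], sequential tests for Gaussian noise [2, 7], the addition of a corrective noise [20], and exact schemes for bounded estimators [19, 22]. In both approaches the temperature is written into the test.

### 1.2 Using the noise as a temperature

The idea of letting the errors drive the search is due to Fink [11]. Ball, Fink and Bowler [3] observe that, with Gaussian errors, the rule above is close to Glauber dynamics but violates detailed balance for large cost differences. They restore it by modifying the test, which requires a known error law with exponentially decaying tail. Bouttier and Gavra [6] point out that Fink's proposal lacks a convergence proof.

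The batch size in [6] is random for a technical reason, namely to make the generator continuous in time. Here its law is the only control. Randomizing a sample size is known to turn Gaussian limit laws into Laplace laws [1, 4, 17]. Those results concern typical errors, whereas annealing depends on exponentially rare ones. To our knowledge, the question above has not been studied.

### 1.3 Main contributions

**Classification of the noises.** Let $U=J+\xi$ with $\xi$ integrable, and set $Q_\xi(x)=-\log\big(x\,\mathbb P(|\xi|>x)\big)$. We prove that some schedule succeeds on every landscape if and only if

$$\xi\text{ is unbounded}\quad\text{and}\quad\limsup_{x\to\infty}\frac{Q_\xi(Lx)}{Q_\xi(x)}\ge L\quad\text{for every }L>1.\tag{H}$$

In the terminology of [5], $Q_\xi$ has upper Matuszewska index at least one. Exponential tails are not necessary. In fact, Fink's rule with deterministic nondecreasing batches can succeed on every landscape exactly when (H) holds and $\xi$ has *no* exponential moment (Theorem 1).

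**The batch size law of a temperature.** Let $S_n/n$ be the error made when two costs are compared with a batch of size $n$. For light tails, the law

$$\mathbb P(N\le n)=\frac1{\mathbb E\exp(\beta S_n/n)}\tag{1}$$

produces the inverse temperature $\beta$. At the large deviation scale it is the only law that does (Theorem 2).

**Rate of convergence.** When the noise is unknown and state dependent, (1) can be estimated at each step from a pilot sample. The algorithm then has the rate of noise-free annealing, with barely more than $\log t$ evaluations per step. For a regular additive noise, a refinement of (1) reproduces the Gibbs measure with vanishing relative error (Theorem 3).

### 1.4 A staircase and a cliff

Our leading example is the landscape $\mathcal L(r,h,L)$ on the path $\{0,\dots,r+1\}$, with

$$J(i)=ih\quad(0\le i\le r),\qquad J(r+1)=rh-L.$$

Each neighbour is proposed with probability $1/2$, and an endpoint proposes itself with probability $1/2$. The well $0$ is left by $r$ steps of height $h$, and the well $r+1$ by one step of height $L$.

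Take $J=(0,2,4,1)$, Gaussian comparison errors of variance $s^2$ and a batch of size $n$. Up to polynomial factors, the staircase is climbed with probability $e^{-(2^2+2^2)n/2s^2}$ and the cliff with probability $e^{-3^2n/2s^2}$. The global minimum is thus the easier well to leave. All the impossibility statements of Theorem 1 come from this family.

### 1.5 Outline of the paper

Section 2 states the results. Section 3 reduces convergence to an estimate of the acceptance probabilities. Sections 4 and 5 prove that estimate for light and heavy tails. Section 6 proves the impossibility statements, and Section 7 gives examples.

## 2 Noise-driven annealing: statement and convergence results

### 2.1 The algorithm (NDA)

> **Algorithm 1.** The input is an initial state and a *schedule*, that is, a measurable family $(\lambda_t)_{t\ge0}$ of laws on $\{1,2,\dots\}$. At each jump time $t$ of a Poisson process of rate one, with current state $x$:
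>
> 1. Draw a candidate $y\sim q_0(x,\cdot)$ and a batch size $N\sim\lambda_t$.
> 2. Compute the means $\hat J(x)$ and $\hat J(y)$ of $N$ fresh evaluations at each state.
> 3. Move to $y$ if and only if $\hat J(y)\le\hat J(x)$.

For an unknown noise, we draw $N$ as follows once $y$ has been chosen.

> **Pilot rule with parameters $(\beta,\ell)$.** Draw $\ell$ independent differences $Z_i=U(x,\omega_i)-U(y,\tilde\omega_i)$, with sample mean $\bar Z$. Set
> $$\hat\Lambda(\theta)=\log\frac1\ell\sum_{i\le\ell}e^{\theta(Z_i-\bar Z)}.$$
> Draw a standard exponential variable $V$. Let $N$ be the least $n\le\ell$ with $n\hat\Lambda(\beta/n)\le V$, or $\ell$ if there is none. Discard the pilot sample.

### 2.2 General setting and notations

- A *landscape* consists of a finite set $E$, a function $J:E\to\mathbb R$, and an irreducible transition matrix $q_0$, reversible for a probability $\mu_0$. States $x\neq y$ are *neighbours* if $q_0(x,y)>0$. We write $J^\star=\min J$, $E^\star=\{J=J^\star\}$ and $\mu_\beta\propto\mu_0e^{-\beta J}$.
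- Let $H_{xy}$ be the minimum, over paths from $x$ to $y$, of the maximum of $J$ on the path. The critical depth is $m^\star=\max_{x,y}\{H_{xy}-J(x)-J(y)+J^\star\}$.
- The noise is *additive* if $U(x,\omega)=J(x)+\xi(\omega)$, with $\xi$ integrable and centred.
- A variable $Y$ is *light-tailed* if $\mathbb Ee^{\theta|Y|}<\infty$ for some $\theta>0$, and *heavy-tailed* otherwise.
- A schedule is *concentrated* if the mean $n_t$ of $\lambda_t$ is finite and nondecreasing, and $\lambda_t([0,\kappa n_t])\le Ce^{-\kappa n_t}$ for some constants $\kappa,C>0$. This covers deterministic nondecreasing batches and the Poisson batches of [6].

### 2.3 Tool for the analysis: the NDA process

For neighbours $x,y$, let $\Delta=J(y)-J(x)$. The error of one comparison is the centred variable $D=U(x,\omega)-U(y,\tilde\omega)+\Delta$. Let $S_n$ be a sum of $n$ independent copies of $D$, and define

$$p_n(\Delta)=\mathbb P(S_n\ge n\Delta),\qquad a_\lambda(\Delta)=\sum_n\lambda(n)p_n(\Delta).$$

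The state $X_t$ of Algorithm 1 is a Markov process that jumps from $x$ to $y$ at rate $q_0(x,y)a_{\lambda_t}(\Delta)$. A schedule *succeeds* on a landscape if $\mathbb P(X_t\in E^\star)\to1$ from every initial state. For additive noise, $D=\xi-\xi'$ is symmetric and its law does not depend on $x,y$.

Given $\beta_k\to\infty$, we call a sequence of laws $(\lambda_k)$ *thermal at $\Delta$* if

$$a_{\lambda_k}(\Delta)=e^{-\beta_k(\Delta_++o(1))},\qquad\Delta_+=\max(\Delta,0).$$

For $\Delta\le0$ this is automatic in all the cases we consider, because $\inf_n\mathbb P(S_n\ge0)>0$. This bound follows from symmetry for additive noise, and from the central limit theorem for light tails.

### 2.4 Convergence results

**Theorem 1.** *Assume that the noise is additive.*

1. *If* (H) *fails, there is a landscape on which no schedule succeeds.*
2. *If* (H) *holds and $\xi$ is heavy-tailed, there is a deterministic nondecreasing schedule that succeeds on every landscape.*
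3. *If $\xi$ is light-tailed and unbounded, then* (H) *holds and there is a schedule that succeeds on every landscape. However, every concentrated schedule fails on some landscape.*

For $D$ centred, non-constant and light-tailed, set

$$\Lambda(\theta)=\log\mathbb Ee^{\theta D},\qquad g(\rho)=\rho\Lambda(1/\rho),\qquad\bar d=\operatorname{ess\,sup}D\in(0,\infty].$$

The function $g:(0,\infty)\to(0,\infty]$ is convex, nonincreasing and tends to $0$ at infinity. The right-hand side of (1) equals $e^{-\beta g(n/\beta)}$, so (1) defines a probability law.

**Theorem 2.** *Let $D$ be as above, $\beta_k\to\infty$ and $N_k\sim\lambda_k$. The sequence $(\lambda_k)$ is thermal at every $\Delta<\bar d$ if and only if, for all $0<\rho'<\rho$,*

$$-g(\rho')\le\liminf_k\frac{\log\mathbb P(N_k\le\rho\beta_k)}{\beta_k}\le\limsup_k\frac{\log\mathbb P(N_k\le\rho\beta_k)}{\beta_k}\le-g(\rho).\tag{2}$$

*In particular, this holds for the laws* (1) *with $\beta=\beta_k$.*

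For the rate of convergence we use a piecewise constant logarithmic cooling. Fix $b>0$ and set, for $k\ge1$,

$$t_k=e^{\sqrt k}-e,\qquad\beta(t)=\beta_k=b\sqrt k\quad\text{on }[t_k,t_{k+1}).\tag{3}$$

Then $\beta(t)=b\log t+o(1)$.

**Theorem 3.** *Consider a landscape with $bm^\star<1$.*

1. *Let the noise depend on the state. Assume that, for every ordered pair of neighbours, $D$ is light-tailed and $\mathbb P(U(y,\tilde\omega)<U(x,\omega))>0$. On $[t_k,t_{k+1})$, use the pilot rule with parameters $(\beta_k,\ell_k)$, where $\ell_k/\beta_k\to\infty$. Then*
$$\mathbb P(X_t=x)=t^{-b(J(x)-J^\star)+o(1)}\qquad\text{for all }x\in E.$$
2. *Let the noise be additive, unbounded and non-lattice, with all exponential moments finite. On $[t_k,t_{k+1})$, use the law* (8) *below with $\beta=\beta_k$. Then $\mathbb P(X_t=x)/\mu_{\beta(t)}(x)\to1$ for all $x\in E$.*

Part 1 allows bounded costs, as in [6]. Its overlap assumption says that every proposed move has some chance of looking better.

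**Sketch of the proof.** With light tails, a batch of size $n$ climbs a step $\Delta$ with probability about $e^{-nI(\Delta)}$, where $I$ is the Legendre transform of $\Lambda$. Since $I$ is not linear, staircases are cheaper than cliffs. Under (1), Legendre duality makes the exponent linear: each height $\Delta$ is climbed by the rare batches of size about $\beta/I'(\Delta)$. With heavy tails, a climb is caused by outliers. Condition (H) provides scales at which many equal outliers are, to first order, the cheapest way up, and the exponent is again linear. Without (H), cliffs are cheaper than staircases for every $n$, and by Jensen's inequality no mixture repairs this.

## 3 Proof, part 1: from acceptance probabilities to convergence

The next lemma adapts standard arguments [16, 21]. We include a proof because our rates are neither reversible nor regular in time.

**Lemma 1.** *Let $\beta_k\to\infty$. Suppose that on $[t_k,t_{k+1})$ the jump rates between neighbours are $q_0(x,y)a_k(x,y)$, where*

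$$a_k(x,y)=e^{-\beta_k((J(y)-J(x))_++o(1))},\qquad\liminf_k\frac{\log(t_{k+1}-t_k)}{\beta_k}>m^\star.$$

*Then the following hold from every initial state.*

1. *$\mathbb P(X_t\in E^\star)\to1$.*
2. *If $\beta_{k+1}-\beta_k\to0$, then $\mathbb P(X_t=x)=e^{o(\beta_k)}\mu_{\beta_k}(x)$, uniformly in $t\in[t_k,t_{k+1})$.*
3. *If moreover $a_k(x,y)\sim c(x,y)e^{-\beta_k(J(y)-J(x))_+}$ with $c$ symmetric and positive, the factor $e^{o(\beta_k)}$ can be replaced by $1+o(1)$.*

**Proof.** Let $\pi_k$ be the invariant law of stage $k$. By the tree formula [12, Ch. 6, Lemma 3.1], $\pi_k(x)$ is proportional to the sum, over spanning trees directed towards $x$, of the product of the rates along the tree. Comparing with the Metropolis rates, which are reversible for $\mu_{\beta_k}$, gives

$$\pi_k(x)=e^{o(\beta_k)}\mu_{\beta_k}(x)=e^{-\beta_k(J(x)-J^\star+o(1))}.\tag{4}$$

In case 3 the same comparison gives $\pi_k(x)\sim\mu_{\beta_k}(x)$.

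Set $\mathcal E_k(f)=\frac12\sum_{z\neq z'}\pi_k(z)q_0(z,z')a_k(z,z')(f(z')-f(z))^2$. Join $x$ to $y$ by a path that achieves $H_{xy}$. By (4), each of its edges has weight at least $e^{-\beta_k(H_{xy}-J^\star+o(1))}$ in $\mathcal E_k$. The Cauchy–Schwarz inequality then bounds $\pi_k(x)\pi_k(y)(f(x)-f(y))^2$ by $e^{\beta_k(m^\star+o(1))}\mathcal E_k(f)$. Summing over $x,y$,

$$\operatorname{Var}_{\pi_k}f\le e^{\beta_k(m^\star+o(1))}\mathcal E_k(f).$$

During stage $k$, let $f_t$ be the density of the law of $X_t$ with respect to $\pi_k$. Invariance of $\pi_k$ gives $\frac{d}{dt}\operatorname{Var}_{\pi_k}f_t=-2\mathcal E_k(f_t)$. Over the stage, the variance is therefore multiplied by at most $\exp(-e^{\eta\beta_k})$, for some $\eta>0$ and all large $k$. Since $\min\pi_k\ge e^{-O(\beta_k)}$,

$$\mathbb P(X_{t_{k+1}}=x)\sim\pi_k(x).\tag{5}$$

Now start stage $k+1$ from a point $x\in E^\star$. By invariance, the probability of being outside $E^\star$ at any given time of this stage is at most $\pi_{k+1}(E\setminus E^\star)/\pi_{k+1}(x)$, which tends to $0$ by (4). Together with (4) and (5), this proves 1.

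Also by invariance, the density with respect to $\pi_{k+1}$ stays between its initial minimum and maximum throughout stage $k+1$. By (5), these are $e^{o(\beta_k)}$ in case 2 and $1+o(1)$ in case 3. ∎

The choice $t_{k+1}-t_k=e^{\beta_k^2}$ meets the length condition for every $m^\star$. Hence:

**Corollary 1.** *For additive noise, if $(\lambda_k)$ is thermal at every $\Delta$, then using each $\lambda_k$ for a time $e^{\beta_k^2}$ succeeds on every landscape.*

## 4 Proof, part 2: light tails

We drop the index $k$. Let $I(\Delta)=\sup_\theta(\theta\Delta-\Lambda(\theta))$ and fix $0<\Delta<\bar d$. The function being maximized is upper semicontinuous, nonpositive for $\theta\le0$, positive for small $\theta>0$, and tends to $-\infty$ as $\theta\to\infty$. So $0<I(\Delta)<\infty$, and the supremum is attained at some $\theta=1/\rho_\Delta>0$. Consequently

$$\phi(\rho):=g(\rho)+\rho I(\Delta)-\Delta\ge0,\qquad\phi(\rho_\Delta)=0.$$

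Cramér's theorem [9, Cor. 2.2.19] states that $n^{-1}\log p_n(\Delta)\to-I(\Delta)$. Each $p_n(\Delta)$ is positive, so for every $\eta>0$ there is $c>0$ such that

$$c\,e^{-n(I(\Delta)+\eta)}\le p_n(\Delta)\le e^{-nI(\Delta)}\qquad(n\ge1),\tag{6}$$

the upper bound being Chernoff's.

### 4.1 Proof of Theorem 2

By (6), for every $\rho>0$,

$$a_\lambda(\Delta)\ge\mathbb P(N\le\rho\beta)\,e^{-\beta(\rho I(\Delta)+o(1))}.\tag{7}$$

**Sufficiency.** Assume (2). Take $\rho'=\rho_\Delta$ in (2) and let $\rho\downarrow\rho_\Delta$ in (7). This gives $a_\lambda(\Delta)\ge e^{-\beta(\Delta+o(1))}$.

For the upper bound, fix $\eta>0$ and an integer $K$ with $K\eta I(\Delta)>\Delta+1$. By (6), the event $N>K\eta\beta$ contributes at most $e^{-\beta(\Delta+1)}$ to $a_\lambda(\Delta)$. For $1\le j\le K$, by (6) and the upper bound in (2), the slice $(j-1)\eta<N/\beta\le j\eta$ contributes at most

$$\exp\big(-\beta[\Delta+\phi(j\eta)-\eta I(\Delta)+o(1)]\big).$$

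If $\phi(j\eta)=\infty$, this is to be read as a superexponentially small quantity. As $\phi\ge0$ and $\eta$ is arbitrary, $a_\lambda(\Delta)\le e^{-\beta(\Delta+o(1))}$.

**Necessity.** Assume that the laws are thermal on $(0,\bar d)$. By (7), the upper limit in (2) is at most

$$-\sup_{0<\Delta<\bar d}\big(\Delta-\rho I(\Delta)\big)=-g(\rho).$$

The equality is Legendre duality for $\Lambda$. Restricting $\Delta$ to $(0,\bar d)$ loses nothing, because $I$ is nonnegative, convex, zero at $0$ and infinite beyond $\bar d$.

For the lower bound we may assume $g(\rho')<\infty$. Choose $\rho_0\in(\rho',\rho)$ and $\Delta=\Lambda'(1/\rho_0)\in(0,\bar d)$. The corresponding function $\phi$ is convex, vanishes at $\rho_0$, and satisfies $\phi''(\rho_0)=\rho_0^{-3}\Lambda''(1/\rho_0)>0$. So $\phi$ is bounded away from zero outside any neighbourhood of $\rho_0$.

Fix $0<\varepsilon<\rho-\rho_0$. The slice estimate uses only the upper bound in (2), which we have just proved. For $\eta$ small, it shows that the event $|N/\beta-\rho_0|>\varepsilon$ contributes exponentially less than $e^{-\beta\Delta}$. Hence

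$$e^{-\beta(\Delta+o(1))}\le\mathbb P(N\le\rho\beta)\,e^{-\beta(\rho_0-\varepsilon)I(\Delta)}.$$

Letting $\varepsilon\to0$, the lower limit in (2) is at least $\rho_0I(\Delta)-\Delta=-g(\rho_0)\ge-g(\rho')$.

Finally, under (1) we have $\mathbb P(N\le\rho\beta)=e^{-\beta g(\lfloor\rho\beta\rfloor/\beta)}$, so (2) follows from the monotonicity of $g$. ∎

### 4.2 Unknown noise: proof of Theorem 3, part 1

Fix neighbours $x,y$. The overlap assumption, used in both directions, shows that $D$ is non-constant and that $J(y)-J(x)<\bar d$. The cooling (3) satisfies $\beta_k^{-1}\log(t_{k+1}-t_k)\to1/b>m^\star$ and $\beta_{k+1}-\beta_k\to0$. By Theorem 2 and Lemma 1, it suffices to check (2) for the pilot rule.

Let $\hat g(\rho)=\rho\hat\Lambda(1/\rho)$, which is nonnegative and nonincreasing. For $n<\ell$ we have $\mathbb P(N\le n)=\mathbb Ee^{-\beta\hat g(n/\beta)}$. Thus, for large $\beta$,

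$$\mathbb Ee^{-\beta\hat g(\rho')}\le\mathbb P(N\le\rho\beta)\le\mathbb Ee^{-\beta\hat g(\rho)}.$$

In terms of the errors $D_i$ of the pilot sample and their mean $\bar D$,

$$\hat\Lambda(\theta)=\log\Big(\frac1\ell\sum_ie^{\theta D_i}\Big)-\theta\bar D.$$

If $g(\rho')<\infty$, the law of large numbers gives $\hat g(\rho')\to g(\rho')$ in probability. This proves the lower bound in (2).

For the upper bound, let $\theta=1/\rho$ and $z<z'<\Lambda(\theta)\le\infty$. Choose $M$ with $\mathbb E(e^{\theta D}\wedge M)>e^{z'}$. By the Chernoff and Hoeffding inequalities, there is $c>0$ such that

$$\mathbb P(\hat\Lambda(\theta)<z)\le\mathbb P(\theta\bar D>z'-z)+\mathbb P\Big(\frac1\ell\sum_i(e^{\theta D_i}\wedge M)<e^{z'}\Big)\le2e^{-c\ell}.$$

Hence $\mathbb P(N\le\rho\beta)\le e^{-\beta\rho z}+2e^{-c\ell}$. Since $\ell/\beta\to\infty$, letting $z\uparrow\Lambda(\theta)$ concludes the proof. ∎

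### 4.3 The Gibbs measure: proof of Theorem 3, part 2

Let $\ell=\lceil\beta^{3/2}\rceil$ and define

$$\lambda(n)=\min\Big\{\beta,\ \frac{\beta^2}{n^2}\Lambda''\Big(\frac\beta n\Big)\Big\}\,e^{-n\Lambda(\beta/n)}\qquad(1\le n<\ell),\tag{8}$$

with the remaining mass placed at $\ell$. The weights (8) sum to at most $\beta\ell e^{-\ell\Lambda(\beta/\ell)}$. This tends to zero, since $\ell\Lambda(\beta/\ell)\sim\operatorname{Var}(D)\sqrt\beta/2$. So $\lambda$ is well defined for large $\beta$, and any law may be used in the earlier stages. As $\lambda(\ell)\to1$, we have $a_\lambda(0)\to1/2$, and $a_\lambda(\Delta)\to1$ for $\Delta<0$.

Let $\Delta>0$. Since $\Lambda$ is finite everywhere and $\bar d=\infty$, we can write $\Delta=\Lambda'(\theta)$ with $\theta=1/\rho_0>0$. For non-lattice variables, the Bahadur–Rao theorem [9, Thm 3.7.4] states that

$$e^{nI(\Delta)}p_n(\Delta)\sim\big(2\pi n\theta^2\Lambda''(\theta)\big)^{-1/2}.$$

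For $n<\ell$, the term $e^{\beta\Delta}\lambda(n)p_n(\Delta)$ is the product of three factors: the minimum in (8), the quantity $e^{nI(\Delta)}p_n(\Delta)\le1$, and $e^{-\beta\phi(n/\beta)}$.

For fixed $\varepsilon>0$, the terms with $|n/\beta-\rho_0|>\varepsilon$ sum to at most $\beta\ell e^{-c_\varepsilon\beta}\to0$. The atom at $\ell$ contributes at most $e^{\beta\Delta-\ell I(\Delta)}\to0$.

For the remaining terms, recall that $\phi''(\rho_0)=\theta^3\Lambda''(\theta)$. The product of the first two factors is $\sqrt{\phi''(\rho_0)/(2\pi\beta)}$, up to a relative error that vanishes uniformly as $\beta\to\infty$ and then $\varepsilon\to0$. Laplace's method gives

$$\sum_{|n/\beta-\rho_0|\le\varepsilon}e^{-\beta\phi(n/\beta)}\sim\sqrt{2\pi\beta/\phi''(\rho_0)}.$$

Hence $a_\lambda(\Delta)\sim e^{-\beta\Delta}$. Part 3 of Lemma 1 now applies, with $c(x,y)=1/2$ if $J(x)=J(y)$ and $c(x,y)=1$ otherwise. ∎

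### 4.4 Computational complexity of NDA

**Corollary 2.** *In part 1 of Theorem 3, fix the landscape, the noise and $\epsilon>0$, and take $\ell_k=\lceil\beta_k^2\rceil$. As $\delta\to0$, NDA returns a state with $J\le J^\star+\epsilon$ with probability at least $1-\delta$, using an expected number of evaluations*

$$O\big(\delta^{-1/(b\epsilon)}\log^2(1/\delta)\big).$$

**Proof.** Since $E$ is finite, $\mathbb P(J(X_t)>J^\star+\epsilon)\le t^{-b\epsilon}$ for large $t$. Each step of stage $k$ uses at most $4\ell_k$ evaluations. Take $t=\delta^{-1/(b\epsilon)}$. ∎

The exponent can be made arbitrarily close to $m^\star/\epsilon$. For comparison, Corollary 1 of [6] (arXiv version) gives an exponent close to $3(m^\star+\epsilon)/\epsilon$ for the noisy Metropolis rule, with bounded noise and no overlap assumption.

## 5 Proof, part 3: heavy tails

In this section the noise is additive and heavy-tailed, so $D$ is symmetric, integrable and heavy-tailed. Write $\bar F(x)=\mathbb P(|D|>x)$ and $Q=Q_D$, so that $\bar F(x)=e^{-Q(x)}/x$. By Appendix A, condition (H) holds for $\xi$ if and only if it holds for $D$.

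Integrability gives $Q(x)\to\infty$. Since $\bar F$ is nonincreasing,

$$Q(x)\le Q(y)+\log(y/x)\qquad(x\le y).\tag{9}$$

Fix any $x_0\ge1$ such that $Q\ge1$ on $[x_0,\infty)$, and set

$$\psi(x)=\inf_{x_0\le z\le x}\frac{Q(z)}z.$$

This function is positive and nonincreasing. It tends to $0$ because $D$ is heavy-tailed. Splitting the infimum at $z=\sqrt x$ shows that $x\psi(x)\to\infty$.

For symmetric variables, $\mathbb P(|S_n|>y)\ge\frac12(1-e^{-n\bar F(y)})$ [10, Section V.5]. Therefore

$$\mathbb P(S_n>y)\ge\tfrac18\min\{1,n\bar F(y)\}\qquad(y>0).\tag{10}$$

Our upper bound uses the classical truncation method [18].

**Lemma 2.** *For each $\Delta>0$, as $n\to\infty$, $\ p_n(\Delta)\le\exp\big(-(1-o(1))\,n\Delta\,\psi(n\Delta)\big)$.*

**Proof.** Fix $\eta\in(0,1)$. Set $T=n\Delta$, $\theta=\psi(T)$, $s=(1-\eta)\theta$ and $Y=D\mathbf 1_{|D|\le T}$. By symmetry,

$$\mathbb Ee^{sY}=\mathbb E\cosh(sY)\le1+s\int_0^T\sinh(sx)\bar F(x)\,dx.$$

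We claim that the integral tends to zero. Fix $M\ge1$. On $x\le M/\theta$, the factor $\sinh(sx)$ is bounded by $\sinh M$ and tends to zero pointwise. As $\bar F$ is integrable, this part tends to zero. On $M/\theta\le x\le T$ we have $Q(x)\ge\theta x$ for large $n$, so this part is at most $\int_M^\infty e^{-\eta u}\,du/u$. Letting $M\to\infty$ proves the claim.

Thus $\mathbb Ee^{sY}\le e^{o(\theta)}$, and

$$p_n(\Delta)\le n\bar F(T)+e^{-sT}(\mathbb Ee^{sY})^n\le\Delta^{-1}e^{-\theta T}+e^{-(1-\eta-o(1))\theta T}.$$

The lemma follows because $\theta T\to\infty$ and $\eta$ is arbitrary. ∎

We now find long ranges on which $\psi$ is almost constant. This selection is in the spirit of Pólya peaks [5, Section 2.5].

**Lemma 3.** *Under* (H), *$\limsup_{x\to\infty}\psi(Kx)/\psi(x)=1$ for every $K>1$.*

**Proof.** Otherwise there are $K>1$ and $\kappa<1$ such that $\psi(Kx)\le\kappa\psi(x)$ for all large $x$. For such $x$, some $z\in(x,Kx]$ satisfies $Q(z)/z<\psi(x)$. By (9), for $x$ large,

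$$Q(x)\le Kx\psi(x)+\log K\le2Kx\psi(x).$$

Applying this at $K^jx$ gives

$$Q(K^jx)\le2K\cdot K^jx\,\kappa^j\psi(x)\le(2K\kappa^j)\,K^jQ(x).$$

When $2K\kappa^j<1$, this contradicts (H) for $L=K^j$. ∎

**Proof of Theorem 1, part 2.** For $k\ge2$, use Lemma 3 to choose $x_k\ge\max(k,x_0)$, and then $y_k\in[x_0,x_k]$, such that

$$\psi(k^2x_k)\ge(1-1/k)\psi(x_k),\qquad Q(y_k)\le(1+1/k)\,y_k\psi(x_k).$$

Since $Q(y_k)\ge1$ and $\psi(x_k)\to0$, we have $y_k\to\infty$. Define

$$n_k=\lceil ky_k\rceil,\qquad\beta_k=n_k\psi(x_k)\ge k/2.$$

Fix $\Delta>0$. For large $k$ we have $n_k\Delta\le k^2x_k$, so Lemma 2 gives $p_{n_k}(\Delta)\le e^{-\beta_k(\Delta+o(1))}$.

For the lower bound, let $j=\lceil n_k\Delta/y_k\rceil\sim k\Delta$. Split the sample into $j$ blocks, each of size at least $\lfloor n_k/j\rfloor\sim y_k/\Delta$. By (10), each block has a sum above $y_k$ with probability at least $c_\Delta e^{-Q(y_k)}$, where $c_\Delta>0$. If all of them do, then $S_{n_k}\ge n_k\Delta$. As $Q(y_k)\to\infty$,

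$$p_{n_k}(\Delta)\ge e^{-(1+o(1))\,jQ(y_k)}\ge e^{-\beta_k(\Delta+o(1))}.$$

The Dirac masses at $n_k$ are therefore thermal at every $\Delta$. Pass to a subsequence along which $n_k$ increases and apply Corollary 1. ∎

## 6 Proof, last part: obstructions

A general schedule may vary arbitrarily fast, so it is not enough to study invariant measures. The next lemma works directly with the inhomogeneous process.

**Lemma 4.** *Consider $\mathcal L(r,h,L)$ with additive noise and any schedule. Set $u_t=a_{\lambda_t}(h)$ and $v_t=a_{\lambda_t}(L)$. The schedule fails in each of the following cases.*

1. *$rh<L$, and there is $c>0$ such that $v_t\ge c\,u_t^r$ for all $t$.*
2. *$rh>L$, and there is $C$ such that $v_s\le C\,u_t^r$ for all $s\ge t$.*

**Proof.** A step of the staircase is climbed at rate $u_t/2$, and the cliff at rate $v_t/2$. Each downhill jump has a rate in $[1/4,1/2]$.

**Case 1.** The global minimum is $r+1$. Start from $0$ and suppose that $\mathbb P(X_t=r+1)\to1$.

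Call the process *red* if the last endpoint it visited is $0$, and *blue* otherwise. Let $R_i(t)$ and $B_i(t)$ be the probabilities of being at $i$ with each colour. Fix $\varepsilon<1/2$ and $T_0$ such that $B_{r+1}\ge1-\varepsilon$ after $T_0$. Integrals and $L^p$ norms are taken over $[T_0,T]$. The constants $C_1,C_2,C_3$ depend only on $r$ and $c$.

*Climbing the staircase.* Put

$$Y_0=\sum_{j=0}^rR_j,\qquad Y_i=\sum_{j=i}^r(j-i+1)R_j\quad(1\le i\le r).$$

For $i\ge1$, $Y_i$ is the expectation of $(X_t-i+1)_+\mathbf 1_{\rm red}$. This variable increases, by one, only at a red upward jump from a state $j\ge i-1$. It decreases by one at each red jump $j\to j-1$ with $j\ge i$. The forward equation gives, almost everywhere,

$$Y_i'\le\frac u2\sum_{j\ge i-1}R_j-\frac14\sum_{j\ge i}R_j\le\frac u2Y_{i-1}-\frac1{4r}Y_i.$$

Integrate this inequality, then apply Young's convolution inequality and Hölder's inequality. With the convention $r/0=\infty$,

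$$\|Y_i\|_{r/i}\le4rY_i(T_0)+2r\,\|u\|_r\,\|Y_{i-1}\|_{r/(i-1)}.\tag{11}$$

Now $Y_0\le\varepsilon$, $Y_i(T_0)\le r\varepsilon$ and $Y_r=R_r$. By induction,

$$\int R_r\le C_1\varepsilon\Big(1+\int u^r\Big).\tag{12}$$

*Climbing the cliff.* The numbers of entries into and exits from a coloured state differ by at most one, and every exit rate is at most one. Hence

$$\frac12\int vB_{r+1}\le1+\int B_r,\qquad\frac14\int B_{i+1}\le1+\int B_i\quad(1\le i<r).$$

Changes of colour alternate, so $\frac14\int B_1\le1+\frac12\int R_r$. Chaining these bounds and using (12) with $u^r\le v/c$ gives

$$\int v\le C_2\Big(1+\int R_r\Big)\le C_3+C_3\,\varepsilon\int v.$$

Take $\varepsilon<1/(2C_3)$ and let $T\to\infty$. Then $\int_0^\infty v<\infty$, and so $\int_0^\infty u^r<\infty$.

*Conclusion.* Choose $T_1$ with $(2r)^r\int_{T_1}^\infty u^r\le1$. For the process started from $0$ at time $T_1$, inequality (11) holds on $[T_1,\infty)$ with no initial terms and with $Y_0\le1$. Thus $\int_{T_1}^\infty R_r\le1$, and this process ever reaches $r+1$ with probability at most $1/2$. The original process stays at $0$ until $T_1$ with probability at least $e^{-T_1}$. So it never reaches $r+1$ with positive probability, a contradiction.

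**Case 2.** The global minimum is $0$. Start from $r+1$ and suppose that $\mathbb P(X_t=0)\to1$. Given $\varepsilon<1/2$, choose an integer $T_0$ after which $\mathbb P(X_t=0)\ge1-\varepsilon$. For an integer $T>T_0$, set

$$\alpha_j=\inf_{j\le t\le j+1}u_t^r,\qquad A=\sum_{j=T_0}^{T-1}\alpha_j.$$

From $0$ at time $j$, the process goes straight to $r+1$ before time $j+1$ with probability at least $c_r\alpha_j$, where $c_r>0$ depends only on $r$. The expected number of entries into $r+1$ during $[T_0,T]$ is thus at least $c_rA/2$.

Since $v\le C\alpha_j$ on $[j+1,j+2]$, the expected number of exits is at most $\varepsilon\int_{T_0}^Tv\le\varepsilon(1+CA)$. Hence $c_rA/2\le1+\varepsilon(1+CA)$. For small $\varepsilon$ this forces $\sum_j\alpha_j<\infty$, and so $\int_0^\infty v<\infty$. The process then stays at $r+1$ forever with probability $\exp(-\frac12\int_0^\infty v)>0$, a contradiction. ∎

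**Proof of Theorem 1, part 1.** If $|D|\le d$, the process on $\mathcal L(1,d+1,d+2)$ never leaves the state $0$, which is not optimal.

Suppose now that $\xi$ is unbounded and that (H) fails. By Appendix A, there are $C\ge1$, $\gamma\in(0,1)$ and $x_0\ge1$ such that $Q=Q_D$ is at least one on $[x_0,\infty)$ and

$$Q(Lx)\le CL^\gamma Q(x)\qquad(L\ge1,\ x\ge x_0).$$

In particular $Q(x)=O(x^\gamma)$, so $D$ is heavy-tailed. The same inequality gives $n\psi(n)\ge Q(n)/C$. Fix $L$ so large that $r:=\lceil2C^2L^\gamma\rceil<L$. For large $n$, Lemma 2 and (10) give

$$p_n(1)\le e^{-Q(n)/(2C)},\qquad p_n(L)\ge\frac1{8L}e^{-Q(Ln)}\ge\frac1{8L}e^{-CL^\gamma Q(n)}.$$

Each $p_n(L)$ is positive, so there is $c>0$ such that $p_n(L)\ge c\,p_n(1)^r$ for all $n\ge1$. By Jensen's inequality, $a_\lambda(L)\ge c\,a_\lambda(1)^r$ for every law $\lambda$. By case 1 of Lemma 4, no schedule succeeds on $\mathcal L(r,1,L)$. ∎

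**Proof of Theorem 1, part 3.** We have just seen that an unbounded noise violating (H) is heavy-tailed, so (H) holds here. Since $\bar d=\infty$, Theorem 2 and Corollary 1 provide a schedule that succeeds on every landscape.

Now consider a concentrated schedule, with constants $\kappa$ and $C$. Set $\kappa'=\kappa\min(1,I(1))$. By (6),

$$a_{\lambda_s}(1)\le(C+1)e^{-\kappa'n_s}.$$

As $I(h)=O(h^2)$ near $0$, we can choose $r$ so large that $h=2/r$ satisfies $2rI(h)\le\kappa'$. By (6) and Jensen's inequality, $a_{\lambda_t}(h)\ge c\,e^{-2I(h)n_t}$. Since $n_t$ is nondecreasing,

$$a_{\lambda_s}(1)\le(C+1)c^{-r}a_{\lambda_t}(h)^r\qquad(s\ge t).$$

By case 2 of Lemma 4, the schedule fails on $\mathcal L(r,2/r,1)$. ∎

## 7 Examples

**Gaussian noise.** Let $D\sim\mathcal N(0,s^2)$. By (6), $p_{n'}(3)\le Cp_n(2)^2$ whenever $n'\ge n$. Lemma 4 then shows that every deterministic nondecreasing schedule fails on the four states $J=(0,2,4,1)$, whatever the variance. The remedy (1) reads

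$$N=\Big\lceil\frac{\beta^2s^2}{2V}\Big\rceil,\qquad V\text{ standard exponential}.$$

Without rounding, this is the classical representation of the Laplace law as a Gaussian scale mixture [1].

**State-dependent noise.** Take the path $J=(0,2,1)$, with the proposals of Section 1.4 and Gaussian noises of standard deviations $(2,0,1)$. Both edges have the same signal-to-noise ratio. Under any schedule that ignores the states, the process started in the middle is equally likely to be at either end. Some dependence of the batch size law on the states, such as the pilot rule provides, is therefore necessary.

**Regular tails.** If $Q_\xi$ is regularly varying with index $\gamma$, then (H) holds exactly when $\gamma\ge1$. So integrable Pareto noise, lognormal noise and Weibull noise of shape less than one cannot anneal. A noise with tail $e^{-x/\log x}$ can, with deterministic batches. Laplace noise can, but not with a concentrated schedule.

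**A very heavy noise that anneals.** Let $x_k=2^{k^3}$. Give each of $\pm x_k$, $k\ge1$, the mass $2^{-k-1}/x_k$, and put the rest at $0$. This noise is integrable and has no moment of order above one. For fixed $L>1$,

$$Q_\xi(x_k/\sqrt L)=O(k),\qquad Q_\xi(x_k\sqrt L)\ge3k^2\log2-O(1).$$

Hence (H) holds. Since lognormal noise has all its moments and fails, the ability to anneal is not monotone in the number of finite moments.

## Appendix A. On condition (H)

**Lemma 5.** *Let $Y$ be integrable and unbounded. Condition* (H) *fails for $Y$ if and only if there are $C\ge1$, $\gamma\in(0,1)$ and $x_0$ such that*

$$Q_Y(Lx)\le CL^\gamma Q_Y(x)\qquad(L\ge1,\ x\ge x_0).\tag{13}$$

*Moreover,* (H) *holds for $\xi$ if and only if it holds for $D=\xi-\xi'$.*

**Proof.** If (13) holds, then (H) fails at any $L$ with $CL^\gamma<L$.

Conversely, suppose that (H) fails. There are $K>1$, $\gamma\in(0,1)$ and $x_0$ such that $Q_Y(x)\ge1$ and $Q_Y(Kx)\le K^\gamma Q_Y(x)$ for $x\ge x_0$. Inequality (9) holds for $Q_Y$ as well. For $K^{j-1}\le L<K^j$ it gives

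$$Q_Y(Lx)\le Q_Y(K^jx)+\log K\le(K^\gamma+\log K)L^\gamma Q_Y(x).$$

For the last assertion, $\xi$ is bounded if and only if $D$ is. For large $x$,

$$\tfrac12\mathbb P(|\xi|>2x)\le\mathbb P(|D|>x)\le2\,\mathbb P(|\xi|>x/2).$$

In the unbounded case this reads $Q_\xi(x/2)-\log4\le Q_D(x)\le Q_\xi(2x)+\log4$. Both functions tend to infinity, so (13) passes from either one to the other, with the same $\gamma$ and new values of $C$ and $x_0$. ∎
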